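# Passive rejection of step loads in distributed formation control of manipulators' end-effectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies whether fully actuated revolute manipulators can keep an exact end-effector formation under unknown constant loads with a passive controller. We show that the lossless linear internal model proposed for this purpose leaves a shape error for almost every step. We then add a slip term that provides integral action and preserves passivity, with the same states and storage function and with no energy tank. The disturbances are steps plus sinusoids of known frequencies. For a small slip gain, all solutions are bounded and the joint velocities tend to zero. Near a regular placement of the shape, the formation is reached exponentially unless the loads form a *tug of war*, an explicit geometric condition. Away from kinematic singularities, this covers payload weights without communication, and almost every step load when neighbors exchange five scalars. For pure steps acting on every arm, the condition is sharp to first order: in a tug of war, some small errors cannot be corrected along short paths without drawing energy proportional to the error.

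## I. INTRODUCTION

Distributed formation control lets a group of robots keep a prescribed shape using local measurements [1]. For manipulators that carry a payload together, the shape is formed by the end-effectors and must be kept under forces that are not known in advance.

Wu, Jayawardhana, Garcia de Marina and Xu [2] proposed a controller made of virtual springs between the end-effectors, joint dampers and lossless internal models. Later work treats uncertain parameters [3], underactuated arms [4] and velocity-free regulation of one arm [5]. The controller of [2] is passive with respect to joint velocities and torques, which is the standard requirement for stable contact with unknown passive environments [6], [7].

The result of [2] is stated for sinusoids and steps. Its proof divides by the constant coefficient of the characteristic polynomial of the internal model, and this coefficient is zero when steps are modeled. The conclusion then fails (Proposition 3.1). Hence the basic case of an unknown weight is left open. It presents two difficulties.

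Firstly, passive internal models regulate the passive output [8], [9], which here is velocity. An integrator of velocity is a spring, and a spring sags under load. The usual remedy also integrates the position error [10]–[12], but this gives up passivity at the joints.

Secondly, there is an obstruction that applies to nonlinear controllers too. An arm that holds a weight below its set point must do work to reach it. Energy tanks [13], [14] pay for this work out of a finite reserve.

Our starting observation is that a formation has no set point. It may translate and, in the distance-based case, rotate. The team can therefore correct its shape by giving way to the load, so that the load supplies the energy. We construct a distributed law that does so without knowing the load. For revolute arms, known disturbance frequencies and a small slip gain, we prove the following.

1. The law is passive with the storage function of [2]. For all initial states and disturbance amplitudes, the velocities tend to zero and the limit configurations satisfy an explicit condition (Theorem 4.1).
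2. Near a regular placement with no tug of war, the formation is reached exponentially. The rate does not depend on the scale of the load, and the compensators may start from zero if the overall gain is large enough (Theorem 4.2).
3. For pure steps acting on every arm, the absence of a tug of war is necessary and sufficient for correcting every displacement of size $\delta$ with path length $O(\delta)$ and net energy $O(\delta^2)$ (Theorem 4.3). The necessity holds for arbitrary, even centralized, compensators added to the springs.

The closest earlier idea is passive set-position modulation [13], which moves the anchor of a virtual spring as far as an energy reservoir permits. Impedance changes are made passive without a tank in [15], and cobots steer an externally powered motion without driving it [16]. To our knowledge, these works do not give conditions for exact rejection of unknown steps. The cross term in our Lyapunov function comes from nonlinear PID control [11], [12]. For steps, our geometric condition is a form of Pareto criticality [17], and it is related to positive dependence of wrenches in grasping [18].

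*Notation.* The Euclidean norm and its induced norm are written $|\cdot|$. A symbol without the arm index denotes the stacked vector or block diagonal matrix. For a set $F$ of arms, the subscript $F$ selects the corresponding blocks. The letter $c$ denotes positive constants that may change from line to line.

## II. Formulation

### A. Manipulator dynamics and disturbances

Consider $N\ge2$ fully actuated manipulators, each with $n$ revolute joints:

$$H_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)=u_i+d_i. \tag{1}$$

The configuration $q$ lies on a torus, and we write $\xi=\dot q$. As usual, $H_i$ is smooth and positive definite, $C_i$ is smooth and linear in $\dot q_i$, and $\dot H_i=C_i+C_i^T$. The end-effector position $x_i(q_i)\in\mathbb R^m$ is a trigonometric polynomial with Jacobian $J_i(q_i)$.

The disturbance is $d_i=d_{M,i}+J_i^T(q_i)d_{E,i}$. Each component of the joint torque $d_{M,i}$ and of the end-effector force $d_{E,i}$ is a step plus sinusoids of known distinct frequencies $\omega_1,\dots,\omega_\ell>0$, where $\ell\ge0$. The step parts are denoted by $\bar d_{M,i}$ and $f_i$.

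Put $p=2\ell+1$ and define the observable pair

$$A_0=\operatorname{diag}\Big(0,\begin{bmatrix}0&\omega_1\\-\omega_1&0\end{bmatrix},\dots,\begin{bmatrix}0&\omega_\ell\\-\omega_\ell&0\end{bmatrix}\Big),\qquad \Gamma_0=[\,1\;\;1\;0\;\cdots\;1\;0\,].$$

With

$$A_i=I_{n+m}\otimes A_0,\qquad \Lambda_i=[\,I_n\;\;J_i^T\,]\otimes I_p,\qquad \Gamma_i=(I_n\otimes\Gamma_0)\Lambda_i,$$

the disturbance takes the form

$$d(q,t)=\Gamma(q)v(t),\qquad \dot v=Av, \tag{2}$$

where $v(0)$ is unknown. Arm $i$ is *undisturbed* if $v_i=0$. Note that

$$\Lambda A=(I\otimes A_0)\Lambda,\qquad \Lambda\Lambda^T\ge I. \tag{3}$$

The closure $\mathbb G$ of $\{e^{At}:t\ge0\}$ is a compact group. Hence all points of $\mathbb Gv(0)$ have the same forward orbit closure.

### B. Graph on formation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph, and let $x^*$ be a reference configuration. The error on edge $k=(i,j)$ is

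$$e_k=(x_i-x_j)-(x_i^*-x_j^*)\qquad\text{or}\qquad e_k=|x_i-x_j|^2-|x_i^*-x_j^*|^2,$$

for displacement-based or distance-based formations, respectively. Define

$$V=\tfrac12|e|^2,\qquad \widehat e_i=\nabla_{x_i}V,\qquad \gamma_i=\nabla_{q_i}V=J_i^T\widehat e_i .$$

Then $\sum_i\widehat e_i=0$ and $|\gamma|^2\le cV$. We assume that $\mathcal Q=\{q:e=0\}$ is neither empty nor the whole torus.

A placement $q^*\in\mathcal Q$ is *regular* if $De=\partial e/\partial q$ has constant rank near $q^*$. Then $\mathcal Q$ is a manifold near $q^*$, with normal space

$$\mathcal B=\operatorname{range}De(q^*)^T .$$

We call the elements of $\mathcal B$ *balanced* torques. Near a regular placement,

$$|e|\le c|\gamma|,\qquad\text{and every limit of }\gamma/|\gamma|\text{ as }q\to q^*\text{ lies in }\mathcal B. \tag{4}$$

The inequality follows by expanding $e$ and $\gamma=De^Te$ at the nearest point of $\mathcal Q$, where $De^TDe$ is uniformly positive on the normal space. The second statement holds because the range of $De^T$ varies continuously.

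The *standard case* is the one in which $J(q^*)$ has full row rank and, for distance-based formations, the framework is infinitesimally rigid. Then $q^*$ is regular, and nearby points of $\mathcal Q$ have the same shape. Moreover, $\mathcal B$ consists of the torques $J^T\varphi$ for which the forces $\varphi_i$ do no work on infinitesimal rigid motions. For displacement-based formations, the rigid motions are the translations.

### C. Passive formation control problem

**Problem 2.1.** Design a distributed dynamic control law with the following properties.

(i) There is a storage function $S\ge0$ with $\dot S\le-(u-g)^T\xi$ along every motion of the arms. When the compensator state is zero, $S$ is the energy of the virtual springs alone.

(ii) Under the disturbance (2), $e(t)\to0$ and $\dot q(t)\to0$ for motions that start near the desired shape.

The second sentence of (i) excludes a precharged tank.

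## III. Control Design

### A. Virtual springs, damping and internal model

Fix $K_P,K_D>0$ and an overall gain $K\ge1$. We use

$$\begin{aligned}u_i&=g_i(q_i)+K(w_i-K_P\gamma_i-K_D\xi_i),\qquad w_i=\Gamma_i(q_i)\chi_i,\\ \dot\chi_i&=A_i\chi_i-\Gamma_i^T(q_i)(\xi_i+\sigma_i).\end{aligned} \tag{5}$$

For $\sigma=0$ and $K=1$, this is the controller of [2]. Put $M=H/K$, $\bar C=C/K$, $\bar v=v/K$ and $\tilde\chi=\chi+\bar v$. The closed loop is

$$\begin{aligned}\tfrac{d}{dt}(M\xi)&=\bar C^T\xi-K_D\xi-K_P\gamma+\Gamma\tilde\chi,\\ \dot{\tilde\chi}&=A\tilde\chi-\Gamma^T(\xi+\sigma).\end{aligned} \tag{6}$$

With $E=\frac12\xi^TM\xi+K_PV$, it satisfies

$$\tfrac{d}{dt}\big(E+\tfrac12|\tilde\chi|^2\big)=-K_D|\xi|^2-\sigma^T\Gamma\tilde\chi . \tag{7}$$

**Proposition 3.1.** *Let $\sigma=0$. Fix the initial state $(q,\xi,\chi)(0)$ and all of the disturbance except the joint step $\bar d_M\in\mathbb R^{nN}$. For almost every $\bar d_M$, $\liminf_{t\to\infty}|e(t)|>0$.*

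*Proof:* Lift $q$ to $\mathbb R^{nN}$. Let $\eta$ and $\zeta$ be the zero-frequency components of $\chi$ at the joints and at the end-effectors. By (5), $\eta+q$ and $\zeta+x$ are constant, so $\eta$ and $\zeta$ are fixed smooth functions of $q$.

By (7), the solution is bounded, including the lifted $q$, and $\xi=0$ on its limit set. On that set $K_P\gamma=\Gamma\tilde\chi$. If $\liminf|e|=0$, some limit configuration $\bar q$ has $e=0$, and hence $\gamma=0$. Averaging in time gives

$$\bar d_M=-K\eta(\bar q)-J^T(\bar q)\big(f+K\zeta(\bar q)\big).$$

The zero set of the analytic map $e$ has measure zero. So does its image under this smooth map from $\mathbb R^{nN}$ to itself. Q.E.D.

### B. Passive slip of the internal model

The step part of the internal model is a spring, and $-\sigma$ is the velocity of its anchor. We move the anchor along the bisector of two directions: $-\gamma$, which reduces the shape error, and $-w$, in which the load pulls.

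For vectors $a,b$ of equal dimension, define

$$\mu(a,b)=|a||b|+a^Tb,\qquad \psi(a,b)=\mu(a,b)\Big(\frac{|b|}{|a|}\,a+b\Big),\qquad \psi(0,b)=0 .$$

We have $\mu\ge0$, with equality exactly when $a=0$ or $b\in(-\infty,0]\,a$.

Let $\mathcal F$ be a family of sets of arms, called *pools*, within which energy is shared. We consider two choices. In the **node law**, the pools are the single arms. In the **edge law**, they are the pairs $\{i,j\}$ with $(i,j)\in\mathcal E$. For $F\in\mathcal F$, put

$$R_F^2=|\Lambda_F\chi_F|^2+(1+|\chi_F|^2)|\gamma_F|^2,\qquad \nu_F=w_F/R_F,\qquad \mu_F=\mu(\gamma_F,\nu_F),$$

with $\nu_F=0$ if $R_F=0$. The slip term is

$$\sigma=\varepsilon\sum_{F\in\mathcal F}\psi(\gamma_F,\nu_F),\qquad 0<\varepsilon\le1, \tag{8}$$

where each summand is extended by zero outside $F$. We write $|\mu|^2=\sum_F\mu_F^2$.

The node law uses the same measurements as [2] and no communication. In the edge law, arm $i$ also receives from each neighbor $j$, without delay, the five scalars $|\gamma_j|$, $|w_j|$, $\gamma_j^Tw_j$, $|\chi_j|$ and $|\Lambda_j\chi_j|$.

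**Lemma 3.1.** *The function $\sigma(q,\chi)$ is locally Lipschitz, and*

$$w^T\sigma\ge0,\qquad \gamma^T\sigma=\varepsilon|\mu|^2,\qquad |\sigma|\le c\varepsilon|\mu|,\qquad |\mu|\le c|\gamma|. \tag{9}$$

*For the node law, $w_i^T\sigma_i\ge0$ for each $i$. Along solutions, for almost all $t$,*

$$|\dot\sigma|\le c\varepsilon(|\xi|+|\mu|). \tag{10}$$

*The constants do not depend on $\varepsilon$, $K$, the disturbance or the state.*

*Proof:* For $a\ne0$, direct computation gives

$$a^T\psi=\mu^2,\qquad b^T\psi=\mu^2|b|/|a|,\qquad |\psi|\le2|b|\mu,\qquad \mu\le2|a||b| .$$

Since $|\nu_F|\le|\Gamma_0|$, this proves (9) and the statement on the node law.

For $a,b\neq0$, let $\hat a=a/|a|$, $\hat b=b/|b|$ and $y=|b|\hat a+b$. Then $|y|^2=2\mu|b|/|a|$ and

$$\partial_a\psi=yy^T+\mu\tfrac{|b|}{|a|}(I-\hat a\hat a^T),\qquad \partial_b\psi=\tfrac{|a|}{|b|}yy^T+\mu(I+\hat a\hat b^T).$$

Therefore

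$$|\partial_a\psi|\le6|b|^2,\qquad |\partial_b\psi|\le4\mu . \tag{11}$$

Both $\psi$ and these bounds are continuous. Hence (11) bounds the local Lipschitz constants of $\psi$ everywhere.

On bounded sets, the derivative of $\nu_F$ with respect to $(q,\chi)$ is at most $c/R_F$, while $\mu_F\le cR_F$. Thus $\psi_F=\psi(\gamma_F,\nu_F)$ has uniformly bounded local Lipschitz constants on bounded subsets of $\{R_F>0\}$. Also $|\psi_F|\le cR_F$, and $R_F$ is locally Lipschitz. It follows that $\psi_F$ is locally Lipschitz everywhere.

To prove (10), put $z=\Lambda_F\chi_F$ and $\kappa=(1+|\chi_F|^2)^{1/2}$. Then $R_F=|(z,\kappa\gamma_F)|$ and $w_F=(I\otimes\Gamma_0)z$. By (3), (5), the skew symmetry of $A$ and the boundedness of $\gamma$,

$$|\dot z|+\big|\tfrac{d}{dt}(\kappa\gamma_F)\big|\le c|z|+c\kappa(|\xi|+|\sigma|).$$

Where $R_F>0$, this gives $|\dot\nu_F|\le c+c\kappa(|\xi|+|\sigma|)/R_F$. Since $\kappa\mu_F\le cR_F$, (11) yields

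$$|\dot\psi_F|\le c|\xi|+4\mu_F|\dot\nu_F|\le c(|\xi|+\mu_F+|\sigma|).$$

On the set of times where $R_F=0$, we have $\psi_F=0$, so $\dot\psi_F=0$ almost everywhere on that set. Summing over the pools and using (9) gives (10). Q.E.D.

The storage function $S=K(K_PV+\frac12|\chi|^2)$ now satisfies

$$\dot S=-(u-g)^T\xi-KK_D|\xi|^2-Kw^T\sigma\le-(u-g)^T\xi \tag{12}$$

along every motion. Both laws therefore meet requirement (i). For the node law, each internal model is also passive on its own:

$$\tfrac{d}{dt}\tfrac12|\chi_i|^2\le-w_i^T\xi_i . \tag{13}$$

### C. Tug of war

**Definition 3.1.** A *tug of war*, or *tug*, at a regular placement $q^*$ is a nonzero $b\in\mathcal B$ such that, for every pool $F$,

$$b_F^Td_F(q^*,t)=|b_F|\,|d_F(q^*,t)|\quad\text{for all }t\ge0,\qquad\text{and}\qquad b_F=0\ \text{ if }v_F=0 . \tag{14}$$

In words, every pool that takes part is pulled along its share of one balanced torque at all times.

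**Proposition 3.2.** *Let $q^*$ be regular.*

*(a) Consider the edge law, and suppose that no $d_i(q^*,\cdot)$ vanishes identically. There is a tug if and only if $d(q^*,t)=\alpha(t)b$ with $b\in\mathcal B$ and $\alpha(t)\ge0$. In particular, there is none if the step part of $d(q^*,\cdot)$ is not balanced.*

*(b) Consider the node law in the standard case, with $\bar d_M=0$. There is no tug if some infinitesimal rigid motion $\dot x$ has $f_i^T\dot x_i>0$ for every disturbed arm. For pure steps, this condition is also necessary.*

*Proof:* (a) Let $b$ be a tug with $b_i\ne0$, and let $F=\{i,j\}$ be an edge. Then $d_F=\alpha_F(t)b_F$ with $\alpha_F\ge0$. Since $d_j\not\equiv0$, we get $b_j\ne0$. By connectivity, all $b_j$ are nonzero and all $\alpha_F$ coincide. The converse is immediate. The last statement follows by averaging in time.

(b) Let $b=J^T\varphi$ be a tug. If $\varphi_i\ne0$, then arm $i$ is disturbed and $d_i(q^*,t)\in[0,\infty)b_i$. Averaging and using $f_i\ne0$ gives $\varphi_i=\alpha_if_i$ with $\alpha_i>0$. Hence $\sum_i\varphi_i^T\dot x_i>0$, which contradicts $b\in\mathcal B$.

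For necessity we use Gordan's theorem: if finitely many linear functionals cannot be made positive simultaneously, a nontrivial nonnegative combination of them vanishes. Applied to $\dot x\mapsto f_i^T\dot x_i$ for the disturbed arms, it gives weights $\alpha_i$ such that $b_i=\alpha_iJ_i^Tf_i$ is a tug. Q.E.D.

Payload weights satisfy the condition in (b), with a downward translation as the rigid motion. In the standard case, $\mathcal B$ is a proper subspace. By (a), almost every step is then free of tugs for the edge law, whatever sinusoids accompany it.

## IV. Main Results

We begin with a global statement, which needs no assumption on the Jacobians.

**Theorem 4.1.** *There is $\varepsilon^*>0$ such that the following holds for either law, every $\varepsilon\in(0,\varepsilon^*]$, every $K\ge1$ and every disturbance (2). All solutions of (1), (5), (8) are bounded, and $\dot q(t)\to0$. At every accumulation point $\bar q$ of $q(t)$, every pool $F$ satisfies*

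$$\gamma_F(\bar q)=0\qquad\text{or}\qquad d_F(\bar q,t)\in[KK_P,\infty)\,\gamma_F(\bar q)\ \text{ for all }t\ge0. \tag{15}$$

*The number $\varepsilon^*$ depends on $H$ and $C$ only through upper bounds.*

*Proof:* Define

$$U=E+\tfrac12|\tilde\chi|^2+\sigma^TM\xi .$$

By (9) and $|\gamma|^2\le cV$, we have $|\sigma^TM\xi|\le c\varepsilon\sqrt V\sqrt{\xi^TM\xi}\le c\varepsilon E$. For small $\varepsilon$, therefore,

$$\tfrac12E+\tfrac12|\tilde\chi|^2\le U\le\tfrac32E+\tfrac12|\tilde\chi|^2 . \tag{16}$$

When (6) and (7) are combined, the terms $\sigma^T\Gamma\tilde\chi$ cancel. For almost all $t$,

$$\dot U=-K_D|\xi|^2-\varepsilon K_P|\mu|^2+\dot\sigma^TM\xi+\sigma^T\bar C^T\xi-K_D\sigma^T\xi .$$

By Lemma 3.1, the boundedness of $\gamma$ and $|\bar C|\le c|\xi|$, the last three terms are at most $c\varepsilon(|\xi|^2+|\mu||\xi|)$. For small $\varepsilon$, Young's inequality gives

$$\dot U\le-\tfrac12K_D|\xi|^2-\tfrac12\varepsilon K_P|\mu|^2 . \tag{17}$$

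Choose $\varepsilon^*$ so that (16) and (17) hold. Then all solutions exist for all $t\ge0$ and are bounded.

The closed loop together with $\dot v=Av$ is autonomous and locally Lipschitz. The limit set of a solution is invariant, and $U$ is constant on it. By (17), $\xi=0$ and $\mu_F=0$ there, so $\dot q\to0$.

On the limit set, (6) gives $d=K(K_P\gamma-w)$. If $\gamma_F\ne0$, then $\mu_F=0$ means $w_F\in(-\infty,0]\gamma_F$. This proves (15) along a limiting exosystem trajectory. That trajectory is dense in $\mathbb Gv(0)$, and the half-line in (15) is closed. Hence (15) also holds for $v(t)$. Q.E.D.

From now on, $\varepsilon\in(0,\varepsilon^*]$ is fixed. The analytic function $V$ has finitely many critical values on the torus. Let $r$ be the least positive one.

**Corollary 4.1.** *Consider the node law.*

*(a) Suppose that $\bar d_M=0$ and that $f_i^Ty>0$ for all $i$ and some $y\in\mathbb R^m$. For every initial state, $\widehat e=0$ at each accumulation point where $J$ has full row rank. For displacement-based formations, this means $e=0$.*

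*(b) Suppose that $2\ell(n-1)>n$. For almost every $v(0)$, every solution satisfies $\gamma(t)\to0$, and $e(t)\to0$ whenever $U(0)<K_Pr/2$.*

*Proof:* (a) Averaging (15) gives $\widehat e_i=\alpha_if_i$ with $\alpha_i\ge0$. Since $y^T\sum_i\widehat e_i=0$, all $\alpha_i$ vanish. In the displacement-based case, $|e|^2=(x-x^*)^T\widehat e$.

(b) Arrange the joint and end-effector parts of $v_i(0)$ in matrices $Y_M\in\mathbb R^{n\times p}$ and $Y_E\in\mathbb R^{m\times p}$. The second alternative in (15) forces $Y_M+J_i^T(\bar q_i)Y_E$ to have rank at most one. It then equals $ab^T$ with $|a|=1$ and $b\in\mathbb R^p$.

For fixed $Y_E$, these matrices $Y_M$ form a smooth image of the manifold of triples $(\bar q_i,a,b)$. Its dimension is $2n-1+p<np$, so the image has measure zero. Outside these null sets, (15) gives $\gamma\to0$. If $U(0)<K_Pr/2$, then $V\le2U(0)/K_P<r$ at all times by (16) and (17). Hence $V\to0$. Q.E.D.

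Part (b) recovers the conclusion claimed in [2] for generic mixtures of steps and sinusoids. The next theorem includes pure steps and shows that the team stops near its starting point.

**Theorem 4.2.** *Consider either law, and let $q^*$ be a regular placement. Let $\mathcal W$ be a compact set of exosystem states that have the same undisturbed arms and no tug at $q^*$. There are $\delta_0,c_0,\lambda>0$ with the following property. For every $K\ge1$, every nonnegative multiple $v(0)$ of an element of $\mathcal W$, and every initial state with*

$$\delta:=|q(0)-q^*|+|\xi(0)|+|\chi(0)+v(0)/K|\le\delta_0,$$

*the solution satisfies*

$$|e(t)|+\int_t^\infty|\dot q(s)|\,ds\le c_0\,\delta\exp(-\lambda t),\qquad t\ge0 . \tag{18}$$

*In particular, $q(t)$ converges to a point of $\mathcal Q$. If $K\ge\max\{1,2|v(0)|/\delta_0\}$, Problem 2.1 is solved from $\chi(0)=0$ whenever $|q(0)-q^*|+|\xi(0)|\le\delta_0/2$.*

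*Proof:* All constants below are independent of $K$, the scale of $v(0)$ and the solution.

*Step 1: choice of a time window.* Replace $\mathcal W$ by the compact invariant set $\mathbb G\mathcal W$. The hypotheses are preserved, because (14) depends only on the orbit closure of $v(0)$.

Consider the pairs $(v(0),b)\in\mathcal W\times\mathcal B$ with $|b|=1$ for which (14) holds on $[0,T]$. These sets are compact, decrease with $T$, and have empty intersection. Fix $T\ge1$ for which the set is empty.

*Step 2: estimates on one window.* Let $U(t)\le1$, and put

$$\rho^2=\int_t^{t+T}(|\xi|^2+|\mu|^2)\,ds .$$

By (16) and (17), $\rho\le c$, and $|\tilde\chi|\le\sqrt2$ on the window. For $\tau\in[0,T]$,

$$q(t+\tau)=q(t)+O(\rho),\qquad \tilde\chi(t+\tau)=e^{A\tau}\tilde\chi(t)+O(\rho).$$

By (3), the value of $\Gamma\tilde\chi-K_P\gamma$ at time $t+\tau$ is therefore $\phi(\tau)+O(\rho)$, where

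$$\phi(\tau)=(I\otimes\Gamma_0e^{A_0\tau})\Lambda(q(t))\tilde\chi(t)-K_P\gamma(t).$$

Multiply the first equation of (6) by $\tau(T-\tau)\phi(\tau)^T$ and integrate by parts. This gives

$$\int_0^T\tau(T-\tau)|\phi|^2d\tau\le c(\rho+\rho^2)\|\phi\|_{C^1[0,T]} .$$

The function $\phi$ belongs to a fixed finite-dimensional space, on which all norms are equivalent. Hence $\|\phi\|_{C^1[0,T]}\le c\rho$. By observability of $(A_0,\Gamma_0)$, we obtain throughout the window

$$|\Lambda\tilde\chi|\le c(|\gamma(t)|+\rho),\qquad w=K_P\gamma(t)-\Gamma\bar v+O(\rho). \tag{19}$$

Since $\gamma$ is bounded and $|\chi_F|\le\sqrt2+|\bar v_F|$, we also have

$$R_F\le c(|\bar v_F|+|\gamma(t)|+\rho). \tag{20}$$

*Step 3: the dissipation bounds the shape error.* We claim that there is $\delta_1>0$ such that

$$|\gamma(t)|\le c\rho\qquad\text{whenever }U(t)\le1\text{ and }|q(t)-q^*|\le\delta_1 . \tag{21}$$

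Suppose not. Then there is a sequence of solutions and windows with $q(t)\to q^*$, $\gamma(t)\ne0$ and $\rho/|\gamma(t)|\to0$. In particular $\rho\to0$. Write $\bar v(t)$ as a nonnegative multiple of some $v'\in\mathcal W$. Along a subsequence, $v'\to v^0\in\mathcal W$, and by (4), $\gamma(t)/|\gamma(t)|\to b\in\mathcal B$. Let $d^0(\tau)=\Gamma(q^*)e^{A\tau}v^0$.

Fix a pool with $b_F\ne0$, and put $Z=|\bar v_F|+|\gamma(t)|$. Along a further subsequence, $|\gamma(t)|/Z\to a\in[0,1]$. If $v_F^0=0$, then $\bar v_F=0$ and $a=1$. By (19), uniformly in $\tau$,

$$\frac{w_F(t+\tau)}{Z}\to\bar w(\tau):=aK_Pb_F-(1-a)\frac{d^0_F(\tau)}{|v_F^0|},$$

where the last term is omitted if $a=1$.

The function $\mu$ is positively homogeneous in each argument. Hence (20) gives

$$\mu\Big(\frac{\gamma_F}{|\gamma(t)|},\frac{w_F}{Z}\Big)\le c\,\frac{\mu_F}{|\gamma(t)|}.$$

The right-hand side tends to zero in $L^2[0,T]$. Thus $\mu(b_F,\bar w(\tau))=0$, that is, $\bar w(\tau)\in(-\infty,0]b_F$ on $[0,T]$.

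This excludes $a=1$. Consequently $v_F^0\ne0$, and $d_F^0(\tau)\in[0,\infty)b_F$ on $[0,T]$. This holds for every pool with $b_F\neq0$, so the pair $(v^0,b)$ contradicts the choice of $T$. The claim follows. We decrease $\delta_1$ so that (4) also applies.

*Step 4: exponential decay.* At rest, joint torques cannot be distinguished from end-effector forces, so part of $\tilde\chi$ need not decay. We separate this part using the orthogonal projector $\Pi(q)=\Lambda^T(\Lambda\Lambda^T)^{-1}\Lambda$. Put

$$\tilde\chi_o=\Pi\tilde\chi,\qquad \tilde\chi_u=(I-\Pi)\tilde\chi .$$

We have $\Pi A=A\Pi$, $\Pi\Gamma^T=\Gamma^T$ and $(I-\Pi)\dot\Pi(I-\Pi)=0$. Therefore

$$\big|\tfrac{d}{dt}\tfrac12|\tilde\chi_u|^2\big|=|\tilde\chi_u^T\dot\Pi\tilde\chi_o|\le c|\tilde\chi_u||\xi||\tilde\chi_o| . \tag{22}$$

Let $W=U-\frac12|\tilde\chi_u|^2$. By (16), $W$ is comparable to $E+|\tilde\chi_o|^2$. We have $U\le U(0)\le c\delta^2\le1$ for small $\delta_0$, and hence $|\tilde\chi_u|\le c\delta$. By (17), (22) and Young's inequality, there is $\beta>0$ with

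$$\dot W\le-\beta(|\xi|^2+|\mu|^2)+c\delta^2W . \tag{23}$$

Suppose that $|q(t)-q^*|\le\delta_1$. At some time $s$ in the window, $|\xi(s)|\le\rho$. By (4), (19), (21) and $|\tilde\chi_o|\le|\Lambda\tilde\chi|$, we get $W(s)\le c\rho^2$. Integrating (23) from $s$ and from $t$ gives, respectively,

$$W(t+T)\le c_1\rho^2,\qquad W(t+T)+\beta\rho^2\le\exp(c\delta^2T)\,W(t).$$

For small $\delta_0$, there is therefore a fixed $\theta<1$ with

$$W(t+T)\le\theta W(t),\qquad \int_t^{t+T}|\xi|\,ds\le\sqrt T\rho\le c\sqrt{W(t)} .$$

Apply these bounds at $t=0,T,2T,\dots$. By induction, $|q-q^*|\le\delta+c\delta/(1-\sqrt\theta)\le\delta_1$ for small $\delta_0$, so they hold on every window. Together with (23) and $|e|^2\le cW$, they give (18). Finally, $\dot q\to0$ by Theorem 4.1. Q.E.D.

We now show that a tug obstructs every controller. Write an arbitrary control as

$$u_i=g_i-KK_P\gamma_i+\tau_i,$$

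where $\tau_i$ is the torque of the compensator of arm $i$. A *correction from $q_0$* is a motion that starts at rest at $q_0$, has finite length $L=\int_0^\infty|\xi|\,dt$, and satisfies $\xi\to0$ and $e\to0$.

Let $\mathcal A_i=\int_0^\infty\tau_i^T\xi_i\,dt$ be the net work of compensator $i$. When the pools are single arms, the *cost* of the correction is $\max_i\mathcal A_i$. When the pools are edges, the cost is $\sum_i\mathcal A_i$, so that energy may be shared by the whole team. A passive compensator must pay any positive cost out of energy that it has stored beforehand.

**Theorem 4.3.** *Fix $K\ge1$, a regular placement $q^*$ and a pure step disturbance with $d_i(q^*)\ne0$ for all $i$. Write $\delta=|q_0-q^*|$.*

*(a) If there is no tug, then for all $q_0$ near $q^*$, the law (5), (8) started from its steady state $\chi(0)=-v/K$ performs a correction of length at most $c\delta$ and cost at most $c\delta^2$.*

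*(b) If there is a tug, there are $c'>0$ and configurations $q_0$ with arbitrarily small $\delta>0$ from which every correction of length at most $c'\sqrt\delta$ costs at least $c'\delta$, however the torques are generated.*

*Proof:* (a) The length bound is (18). Here $\tau_i=K(w_i-K_D\xi_i)$. For the node law, (13) and $\chi_i=\tilde\chi_i-v_i/K$ give

$$\int_0^t\tau_i^T\xi_i\,ds\le\tfrac K2\big(|\chi_i(0)|^2-|\chi_i(t)|^2\big)\le|v_i|\,|\tilde\chi_i(t)| .$$

For the edge law, the same bound holds for the stacked vectors, since $w^T\sigma\ge0$. We have $\tilde\chi_o\to0$ and $\tilde\chi_u(0)=0$. By (22), $|\tilde\chi_u|\le c\int_0^\infty|\xi||\tilde\chi_o|\,dt\le c\delta^2$. Letting $t\to\infty$ proves the cost bound.

(b) Let $b$ be a tug with $|b|=1$. Then $b_i=\alpha_id_i(q^*)$ with $\alpha_i\ge0$. When the pools are edges, all $\alpha_i$ are equal by Proposition 3.2(a).

Near $q^*$ we have $d_i=-\nabla\Phi_i$, where $\Phi_i=-\bar d_{M,i}^Tq_i-f_i^Tx_i$. The function $\Psi=\sum_i\alpha_i\Phi_i$ has gradient $-b$ at $q^*$. Take $q_0=q^*+\delta b$, and consider a correction of small length $L$ with limit $q_\infty\in\mathcal Q$. Since $b$ is normal to $\mathcal Q$,

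$$\Psi(q_0)=\Psi(q^*)-\delta+O(\delta^2),\qquad \Psi(q_\infty)=\Psi(q^*)+O\big((\delta+L)^2\big).$$

The energy balance of arm $i$ from rest to rest is

$$\mathcal A_i=\Phi_i(q_\infty)-\Phi_i(q_0)+KK_P\int_0^\infty\gamma_i^T\xi_i\,dt .$$

Along the motion $|\gamma|\le c(\delta+L)$. Hence

$$\sum_i\alpha_i\mathcal A_i\ge\delta-c(\delta+L)^2 .$$

The right-hand side is at least $\delta/2$ when $L\le c'\sqrt\delta$, with $c'$ and $\delta$ small. The cost is then at least $\delta/(2\sum_i\alpha_i)$, and we decrease $c'$ if necessary. Q.E.D.

**Remark 4.1.** For edge pools, the dichotomy is simply whether the load is balanced. Under the hypotheses of Theorem 4.3, communication between neighbors therefore reaches the same first-order limit as centralized control. If the target were an isolated configuration, every torque would be balanced. This explains why passivity conflicts with step rejection for set points, although it usually does not for formations.

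**Remark 4.2.** Theorems 4.1 and 4.2 use only that $[\,I_n\;J_i^T\,]$ is smooth and contains the block $I_n$. If gravity is linear in unknown parameters, its regressor can be appended to this matrix and $g_i$ can be removed from (5). Gravity then becomes part of the load, to which the tug condition applies.

## V. EXAMPLE

Consider the four planar arms of [2]. Their links have length $1.5$ m, and their bases are at $(0,0)$, $(5,0)$, $(5,3)$ and $(0,3)$. The shape is a square of side $0.4$ m, specified by the lengths of its sides and one diagonal.

Place the square, with its sides parallel to the axes, at the center $(2.5,1.5)$. Each corner is about $2.64$ m from the nearest base, so the standard case holds. Let $y_i$ be the vector from the center to corner $i$. Then $|y_i|^2=0.08$, $y_3=-y_1$ and $y_4=-y_2$. We take $\bar d_M=0$.

1. **A common pull.** If the forces $f_i$ are nonzero and point in one direction, the node law has no tug. Theorem 4.2 applies without communication.

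2. **Unequal outward forces.** Let $f_i=a_iy_i$ with $a_i>0$. Then $b_i=J_i^Ty_i$ is a tug for the node law. The net force is $(a_1-a_3)y_1+(a_2-a_4)y_2$. Theorem 4.2 therefore applies to the edge law unless $a_1=a_3$ and $a_2=a_4$.

3. **Equal outward forces.** Let $f_i=ay_i$ with $a>0$. The load potential $-a\sum_iy_i^Tx_i$ is at least $-0.32a$ on every placement of the square. On the square dilated by $1+\delta$, it equals $-0.32a(1+\delta)$. Returning from rest there takes work at least $0.32a\delta$, along a path of any length, while the springs hold only $O(\delta^2)$. For small $\delta$, no law satisfying requirement (i) restores the shape from zero compensator state.

4. **Equal outward forces with vibration.** Add to case 3 a rotating force, of a modeled frequency and any positive amplitude, at a single end-effector. By Proposition 3.2(a), the edge law has no tug, and Theorem 4.2 applies again. The vibration now supplies the energy.

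## VI. CONCLUSIONS

We have shown that passive controllers can reject unknown step loads exactly in an end-effector formation. One slip term in the internal model suffices, and near a regular placement it gives exponential convergence unless the loads form a tug of war. For pure steps on all arms, a tug is a first-order energy obstruction for every compensator added to the springs.

The exponential result is local, the frequencies are assumed known, and the final placement is not prescribed. The converse does not cover loads that pulsate along a fixed tug, from which other passive compensators might extract energy.

## REFERENCES

[1] K.-K. Oh, M.-C. Park, and H.-S. Ahn, "A survey of multi-agent formation control," *Automatica*, vol. 53, 2015.

[2] H. Wu, B. Jayawardhana, H. Garcia de Marina, and D. Xu, "Distributed formation control of manipulators' end-effector with internal model-based disturbance rejection," arXiv:2103.14595, 2021.

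[3] H. Wu, B. Jayawardhana, H. Garcia de Marina, and D. Xu, "Distributed formation control for manipulator end-effectors," arXiv:2107.04141, 2021.

[4] Z. Peng, B. Jayawardhana, and X. Xin, "Distributed formation control of end-effector of mixed planar fully- and under-actuated manipulators," arXiv:2309.07968, 2023.

[5] H. Wu, B. Jayawardhana, and D. Xu, "Velocity-free task-space regulator for robot manipulators with external disturbances," arXiv:2503.02634, 2025.

[6] J. E. Colgate and N. Hogan, "Robust control of dynamically interacting systems," *International Journal of Control*, vol. 48, 1988.

[7] S. Z. Khong and A. van der Schaft, "Converse passivity theorems," arXiv:1701.00249, 2017.

[8] M. Bürger and C. De Persis, "Dynamic coupling design for nonlinear output agreement and time-varying flow control," arXiv:1311.7562, 2013.

[9] B. Li, H.-C. Zhou, and G. Weiss, "The linear regulator problem for passive systems with strong stability," arXiv:2607.07337, 2026.

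[10] B. Jayawardhana and G. Weiss, "Tracking and disturbance rejection for fully actuated mechanical systems," *Automatica*, vol. 44, 2008.

[11] S. Arimoto, *Control Theory of Non-linear Mechanical Systems*. Oxford University Press, 1996.

[12] R. Kelly, "Global positioning of robot manipulators via PD control plus a class of nonlinear integral actions," *IEEE Transactions on Automatic Control*, vol. 43, 1998.

[13] D. Lee and K. Huang, "Passive-set-position-modulation framework for interactive robotic systems," *IEEE Transactions on Robotics*, vol. 26, 2010.

[14] M. Franken, S. Stramigioli, S. Misra, C. Secchi, and A. Macchelli, "Bilateral telemanipulation with time delays: A two-layer approach combining passivity and transparency," *IEEE Transactions on Robotics*, vol. 27, 2011.

[15] M. Mühlbauer et al., "Passive variable impedance for shared control," arXiv:2604.20557, 2026.

[16] M. A. Peshkin et al., "Cobot architecture," *IEEE Transactions on Robotics and Automation*, vol. 17, 2001.

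[17] S. Smale, "Global analysis and economics I: Pareto optimum and a generalization of Morse theory," in *Dynamical Systems*. Academic Press, 1973.

[18] B. Mishra, J. T. Schwartz, and M. Sharir, "On the existence and synthesis of multifinger positive grips," *Algorithmica*, vol. 2, 1987.
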